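\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\he}{h_\varepsilon}
\newcommand{\Ball}{\overline B}
\newcommand{\Ns}{N_{\mathrm s}}
\newcommand{\Np}{N_{\mathrm p}}
\newcommand{\cov}{\mathcal N}
\DeclareMathOperator{\Cp}{Cap}
\DeclareMathOperator{\clip}{clip}

\title{Differentially Private Estimation of Density Modes\\ of Arbitrary Shape}
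\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The modes of a density may be sharp or flat, isolated or crowded. Bhattacharjee and Auddy showed that well separated modes with nondegenerate Hessians can be estimated under $(\eps,\delta)$-differential privacy at the minimax rate, up to logarithms, when the H\"older smoothness $\beta$ exceeds two. We remove the curvature condition, replace separation by a prominence condition that may go down to the detection limit, and allow every $\beta>1$. To each density and each list of target accuracies we attach an explicit sample size $n^*$, built from covering numbers of the points that compete with the modes. Once the modes are detectable, one $(\eps,0)$-private algorithm reaches these accuracies, up to a constant factor, from $O(n^*)$ observations. It is not told the accuracies, the number of modes or their shapes. A local minimax lower bound of order $n^*$ holds at every such density whose modal heights are bounded below. For nondegenerate modes the mean squared error is $O(n^{-2(\beta-1)/(d+2\beta)}+(n\eps)^{-2(\beta-1)/(d+\beta)})$. For modes of flatness $\gamma>\beta$ the minimax rate is $(\log n/n)^{2\beta/(\gamma(d+2\beta))}+(n\eps)^{-2\beta/(\gamma(d+\beta))}$, so that sampling costs a logarithm and privacy does not. The main new tool is a selection mechanism that matches the guarantee of the exponential mechanism at all resolutions at once.
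\end{abstract}

\section{Introduction}\label{sec:intro}

The local maxima of a density mark its subpopulations, and how well one of them can be located depends on its shape. A sharp peak is easy to find. A broad summit, a nearly level ridge or a peak with a close competitor is much harder, and one distribution may contain all of these. When the observations are confidential, the analyst cannot look at the data to learn which case applies before choosing a method.

\citet{BA26} developed a theory of private mode estimation for sharp peaks. They consider a density on $\R^d$ with $M$ modes in a public box that is $\beta$-H\"older near the modes, with $\beta>2$. The curvatures, heights and mutual distances of the modes are bounded below by constants. Their main result (Theorem 4.5) states that an $(\eps,\delta)$-private gradient ascent, started from about $M\log n$ points, has conditional mean squared error
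\begin{equation}\label{eq:BA}
O\Bigl(\Bigl(\frac{\log n}{n}\Bigr)^{\frac{2(\beta-1)}{d+2\beta}}
+\Bigl(\frac{\mathrm{polylog}(n,\delta)}{n^2\eps^2}\Bigr)^{\frac{\beta-1}{d+\beta}}\Bigr)
\end{equation}
on an event of high probability. The analysis is a contraction argument, and so it needs strong concavity at each mode.

We determine the cost of the problem with no condition on the shapes. Suppose that the mode $\mu_j$ of a density $p$ is wanted to accuracy $r_j$. Call a point $x$ on the same hill a \emph{rival at scale $h$} if
\[
\|x-\mu_j\|>r_j\qquad\text{and}\qquad p(\mu_j)-p(x)\le h^{\beta-1}\min\{h,\|x-\mu_j\|\}.
\]
A smooth bump of width about $h$ can lift such a point above $\mu_j$. Let $\Ns(h)$ and $\Np(h)$ be the numbers of balls of radius $h$ and of radius $\max\{h,r_j\}$, respectively, needed to cover the rivals, summed over $j$. We show that the sample size required for confidence $1-\alpha$ is
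\begin{equation}\label{eq:intro}
n^*=\sup_h\Bigl\{\frac{\log(\Ns(h)/\alpha)}{h^{d+2\beta}}+\frac{\log(\Np(h)/\alpha)}{\eps h^{d+\beta}}\Bigr\},
\end{equation}
where $h$ runs over the scales that have rivals. Theorem~\ref{thm:main} is the upper bound, valid as soon as the modes can be detected. Theorem~\ref{thm:local} is a local minimax lower bound at each density. The two agree up to constant factors in the sample size and in the accuracies, and the constants do not depend on the number, spacing or shapes of the modes. The bound \eqref{eq:BA} follows as a special case, with $\delta=0$ and without its logarithms or its conditioning (Corollary~\ref{cor:growth} and Remark~\ref{rem:BA}).

The two covering numbers in \eqref{eq:intro} differ. Sampling noise acts on every cell of width $h$, whereas privacy is charged only for the number of distinguishable answers. An algorithm must therefore choose its answer at resolution $r_j$, although the attainable $r_j$ depends on the unknown density. Our algorithm, \textsc{DP-Peaks}, has three stages.
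\begin{enumerate}
\item \textbf{Detection.} A coarse private density estimate gives one window for each prominent mode.
\item \textbf{Localization.} Each point of a window is scored by the amount by which a clipped wavelet estimate must change before the point is competitive. A new mechanism draws a resolution and then a cell. It obeys the usual error bound of the exponential mechanism at every resolution, with no charge for the number of resolutions (Lemma~\ref{lem:mem}).
\item \textbf{Refinement.} A noisy version of the clipped estimate is maximized near the selected point.
\end{enumerate}

\paragraph{Related work.}
The closest work is \citet{BA26}; earlier, \citet{PJJ21} privatized a nearest neighbor estimator of a single mode. Without privacy, the rate for a nondegenerate mode is due to \citet{Tsy90}, and \citet{MP03} analyze the kernel estimator at a degenerate univariate mode. \citet{AQZ22} obtain the error $n^{-1/(d+2\gamma)}$, adaptively in $\gamma$, when $p(\mu)-p(x)$ is bounded both above and below by multiples of $\|x-\mu\|^\gamma$. Our growth classes combine the lower bound alone with H\"older smoothness and have different rates. Several modes are treated by \citet{DK14} under a Hessian condition and by \citet{Hen24} under a growth condition with exponent at most one. Our detection stage uses the idea of thresholding prominence, as in \citet{CGOS13} and \citet{Hen24}; the latter also identifies a nonprivate detection limit. \citet{WBS18} study local minimax rates for noisy optimization through near-optimal sets. Their loss is the function value and their bounds match up to logarithms.

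On the privacy side, perturbing series coefficients goes back to \citet{WZ10}; see \citet{CCV25} for recent wavelet methods. Our scores follow the inverse sensitivity principle of \citet{AD20}, applied to a robust estimator as in \citet{AUZ23} and \citet{HKMN23}. The selection step builds on the exponential mechanism of \citet{MT07}. The large margin mechanism of \citet{CHS14} adapts to the number of near-maximizers, but needs $\delta>0$. The lower bounds combine the mixture method \citep{IS03} with packing and coupling arguments \citep{HT10,KV18,ASZ21}. To our knowledge, the characterization \eqref{eq:intro} and Lemma~\ref{lem:mem} are new.

\paragraph{Organization.}
Section~\ref{sec:background} fixes definitions and Section~\ref{sec:alg} describes the algorithm. The guarantees and lower bounds are stated in Section~\ref{sec:theory}, and their limits are discussed in Section~\ref{sec:discussion}. Appendix~\ref{app} contains the proofs.

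\section{Background}\label{sec:background}

We observe independent $X_1,\dots,X_n$ with density $p$ on $\R^d$, and the public box is rescaled to $Q=[0,1]^d$. Throughout, $\beta>1$, $L\ge1$, $0<\eps\le1$, $n\ge2$ and $n\eps\ge1$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(\beta,d,L)$ and may change between occurrences. We write $\Ball(x,t)$ for a closed Euclidean ball and $\cov(S,t)$ for the least number of balls of radius $t$ that cover $S$, with $\cov(\varnothing,t)=0$. The numbers $1,\frac12,\frac14,\dots$ are called dyadic.

\subsection{Modes and Prominence}

\begin{definition}[Caps and peaks]
Let $f:Q\to\R$ be upper semicontinuous and $t>0$. The \emph{cap} $\Cp_f(x,t)$ is the connected component of $\{y\in Q:f(y)\ge f(x)-t\}$ that contains $x$. The point $x$ is a \emph{$t$-peak} of $f$ if this cap avoids $\partial Q$ and $x$ maximizes $f$ on it.
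\end{definition}

Thus one must descend by more than $t$ to get from a $t$-peak to higher ground or to the boundary. Caps are compact. The depth-$t$ caps of two $t$-peaks are equal or disjoint: if they meet, the cap of the higher peak lies in that of the lower one, which forces equal heights.

\begin{definition}[Smoothness at a point]
A function $f$ is \emph{$(\beta,L)$-smooth at $x$} if there is a polynomial $P$ of degree less than $\beta$ such that $|f(y)-P(y)|\le L\|y-x\|^\beta$ for all $y\in\R^d$.
\end{definition}

If $0\le p\le L$ and $p$ is $(\beta,L)$-smooth at $x$, then $|P|\le2L$ on $\Ball(x,1)$. Equivalence of norms bounds $\nabla P$ there, and hence
\begin{equation}\label{eq:lip}
|p(y)-p(x)|\le C\|y-x\|\qquad\text{for all }y\in\R^d.
\end{equation}

\subsection{Wavelet Density Estimation}

Fix a tensor product Daubechies system of class $C^1$, with father wavelet $\phi$ and with mother wavelets orthogonal to all polynomials of degree less than $\beta$ \citep[Chapter 4]{GN16}. An index $\lambda$ specifies a father or mother $\psi$, a dyadic width $h_\lambda$ and a shift $k\in\Z^d$. Put
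\[
\psi_\lambda(x)=\psi(x/h_\lambda-k),\qquad
\theta_\lambda=h_\lambda^{-d}\int p\,\psi_\lambda,\qquad
\hat\theta_\lambda=\frac1{nh_\lambda^d}\sum_{i=1}^n\psi_\lambda(X_i).
\]
For a constant $A$, the function $\psi_\lambda$ is bounded by $A$, is $(A/h_\lambda)$-Lipschitz, and vanishes outside a closed cube $I_\lambda$ of diameter $Ah_\lambda$ centered at $h_\lambda k$. Let $p_h$ be the sum of $\theta_\lambda\psi_\lambda$ over the fathers of width $h$. We use three standard facts.
\begin{itemize}
\item[(W1)] The difference $p_{h/2}-p_h$ is the sum of $\theta_\lambda\psi_\lambda$ over the mothers of width $h$. If $p$ is continuous, then $p_h\to p$ uniformly on $Q$ as $h\to0$.
\item[(W2)] If $\lambda$ is a mother and $p$ is $(\beta,L)$-smooth at some point of $I_\lambda$, then $|\theta_\lambda|\le L'h_\lambda^\beta$, where $L'=LA^{\beta+d+1}$.
\item[(W3)] For dyadic $h<h_\lambda$ we have $\psi_\lambda=\sum_kc_{\lambda k}\phi(\cdot/h-k)$, with $|c_{\lambda k}|\le C$ and at most $C(h_\lambda/h)^d$ nonzero terms.
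\end{itemize}

\subsection{Differential Privacy}

A mechanism $\mathcal M$ is $(\eps,\delta)$-DP if $\PP(\mathcal M(X)\in E)\le e^\eps\PP(\mathcal M(X')\in E)+\delta$ for all events $E$ and all datasets $X,X'$ that differ in one record. We use the Laplace mechanism, adaptive composition and post-processing \citep{DR14}. Iterating the definition gives group privacy: for datasets that differ in at most $k$ records, the right side becomes $e^{k\eps}\{\PP(\mathcal M(X')\in E)+k\delta\}$.

\section{Differentially Private Peak Finding Algorithm}\label{sec:alg}

Besides $\eps,\beta,L$, the algorithm takes a prominence level $\tau\in(0,1]$ and a dyadic pilot bandwidth $b$. Let $\he$ be the dyadic number with
\[
1\le n\eps\he^{d+\beta}<2^{d+\beta}.
\]
If $\he\ge b$, the output is empty. Otherwise let $\Lambda$ consist of the fathers of width $b$ and the mothers of width in $(\he,b]$ whose cubes meet $Q$. Tile $Q$ by closed cubes of side $n^{-2}$, and let $G$ be the set of their centers. Put $m=2d+1$.

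\medskip\noindent\textbf{Detection.}
Apply (W3) with $h=\he$ to each $\lambda\in\Lambda$. For the finitely many $k$ that occur, release
\begin{equation}\label{eq:release}
Y_k=\sum_{i=1}^n\phi(X_i/\he-k)+\xi_k,
\qquad\text{and set}\qquad
\tilde\theta_\lambda=\frac1{nh_\lambda^d}\sum_kc_{\lambda k}Y_k .
\end{equation}
The $\xi_k$ are independent Laplace variables of scale $4A'/\eps$, where $A'=\sup_x\sum_k|\phi(x-k)|$. Assign to each tile the value of $\sum_{\text{fathers}}\tilde\theta_\lambda\psi_\lambda$ at its center, and let the pilot $\bar p(x)$ be the largest value of a tile containing $x$. The \emph{windows} are the distinct sets $G\cap\Cp_{\bar p}(w,\tau/2)$, where $w$ is a $\tau/2$-peak of $\bar p$. Let $D$ be the largest number of windows that meet a ball $\Ball(z,2Ab)$ with $z\in G$.

\medskip\noindent\textbf{Clipped estimates and scores.}
For $\vartheta\in\R^\Lambda$ define
\[
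F_\vartheta=\sum_{\text{fathers}}\vartheta_\lambda\psi_\lambda+\sum_{\text{mothers}}\clip(\vartheta_\lambda,L'h_\lambda^\beta)\,\psi_\lambda,
\qquad
\|\vartheta\|_*=\max_{\lambda\in\Lambda}\frac{nh_\lambda^d|\vartheta_\lambda|}{2A},
\]
where $\clip(\cdot,t)$ is the projection onto $[-t,t]$. Because of the clipping, errors at widths below $h$ contribute $O(h^\beta)$, for every $h$. So no further bandwidth has to be chosen. The score of a point $x$ in a window $W$ is
\begin{equation}\label{eq:score}
s_W(x)=\max_{y\in W}\ \inf\bigl\{\|\vartheta-\hat\theta\|_*:F_\vartheta(x)\ge F_\vartheta(y)\bigr\}.
\end{equation}
It is finite, since $\vartheta=0$ is feasible, and it vanishes at a maximizer of $F_{\hat\theta}$ on $W$.

\medskip\noindent\textbf{Localization and refinement.}
For $i=0,\dots,m-1$, let $\Pi^i_0=\{W\}$. For $1\le k\le\log_2(1/\he)$, let $\Pi^i_k$ be the partition of $W$ induced by the cubes
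\[
2^{-k}\bigl(z+[0,1)^d\bigr)+(i/m,\dots,i/m),\qquad z\in\Z^d .
\]
These shifts, a device from \citet{Chan98}, keep a given point away from the cell boundaries in a majority of the $m$ systems. Algorithm~\ref{alg:main} applies Algorithm~\ref{alg:mem} to each system, takes a median, and finishes with a local maximization.

\begin{algorithm}[ht]
\caption{\textsc{DP-Peaks}}\label{alg:main}
Release \eqref{eq:release} and compute $\tilde\theta$, the windows and $D$\;
\For{each window $W$}{
Set $v=\exp(-\eta s_W)$, where $\eta=\eps/(36mD)$\;
For $i=0,\dots,m-1$, run Algorithm~\ref{alg:mem} independently on $v$ and $(\Pi_k^i)_k$\;
Let $y_W$ be the coordinatewise median of the $m$ outputs\;
Let $\hat\mu_W$ maximize $F_{\tilde\theta}$ on $\{x\in W:\|x-y_W\|_\infty\le5m\he\}$, with $\hat\mu_W=y_W$ if this set is empty\;}
\Return the pairs $(W,\hat\mu_W)$\;
\end{algorithm}

\begin{algorithm}[ht]
\caption{Multiresolution exponential mechanism}\label{alg:mem}
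\KwIn{Successively finer partitions $\Pi_0=\{W\},\Pi_1,\dots,\Pi_{k_{\max}}$ of a finite set $W$; weights $v:W\to(0,1]$ with $\max v=1$.}
Put $v(J)=\max_{x\in J}v(x)$, $Z_k=\sum_{J\in\Pi_k}v(J)$ and $Z_{k_{\max}+1}=\infty$\;
Draw a level $\hat k$ with $\PP(\hat k=k)=1/Z_k-1/Z_{k+1}$\;
Draw $J\in\Pi_{\hat k}$ with probability proportional to $v(J)^3$\;
\Return the first point of $J$ in a fixed order\;
\end{algorithm}

The law of $\hat k$ is well defined because $1=Z_0\le Z_1\le\cdots$. For fixed $(\beta,d)$, the procedure uses a number of arithmetic operations and function evaluations that is polynomial in $n$. Indeed, on $\{\|\vartheta-\hat\theta\|_*\le t\}$ the difference $F_\vartheta(x)-F_\vartheta(y)$ is maximized by moving each coordinate as far as possible in the direction of the sign of $\psi_\lambda(x)-\psi_\lambda(y)$. The infimum in \eqref{eq:score} is therefore the first $t$ at which an explicit monotone piecewise linear function is nonnegative.

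\section{Privacy Guarantees and Error Bounds}\label{sec:theory}

The accuracy results use the following conditions. Privacy holds without them.

\begin{assumption}[Prominence]\label{as:prom}
The density $p$ is continuous and bounded by $L$. Its $\tau/4$-peaks are finitely many points $\mu_1,\dots,\mu_M$. Each is a $\tau$-peak, and the caps $U_j=\Cp_p(\mu_j,\tau)$ are pairwise disjoint.
\end{assumption}

\begin{assumption}[Local smoothness]\label{as:smooth}
The density is $(\beta,L)$-smooth at every point of $U_1\cup\dots\cup U_M$.
\end{assumption}

\begin{assumption}[Pilot bandwidth]\label{as:band}
We have $b^\beta\le c_0\tau$ and $\sup_Q|p_b-p|\le\tau/16$, where $c_0=c_0(\beta,d,L)$ is a sufficiently small constant.
\end{assumption}

Under Assumption~\ref{as:prom}, $\mu_j$ is the only maximizer of $p$ on $U_j$, since a second one would be a $\tau$-peak with the same cap. Any number of further local maxima of prominence below $\tau/4$ is allowed. All of $p$, $M$, $\tau$ and $b$ may depend on $n$.

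\begin{remark}[Scope]\label{rem:scope}
Let $p$ be continuous and bounded, with finitely many local maximizers of positive height in the interior of $Q$. They are then strict, so Assumption~\ref{as:prom} holds with these points for all small $\tau$, and the caps shrink to them as $\tau\to0$. If $p$ is $\beta$-H\"older near each of them, Taylor's theorem gives Assumption~\ref{as:smooth} for some $L$, and (W1) gives Assumption~\ref{as:band} for small $b$. If $p$ is $(\beta,L)$-smooth throughout $Q$, then $\sup_Q|p_b-p|\le Cb^\beta$ by (W1) and (W2), and one may simply take $\tau=b^\beta/c_0$.
\end{remark}

\subsection{Privacy and Selection}

The first lemma concerns Algorithm~\ref{alg:mem} alone. Neither of its bounds involves $k_{\max}$ or $|W|$.

\begin{lemma}[Selection at all resolutions]\label{lem:mem}
\emph{(i)} If two inputs satisfy $e^{-\eta}v\le v'\le e^\eta v$, the probabilities of any output differ by a factor of at most $e^{9\eta}$.
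\emph{(ii)} For every level $k$ and every $J^*\in\Pi_k$,
\[
\PP(\text{output}\notin J^*)\le3\sum_{J\in\Pi_k\setminus\{J^*\}}v(J).
\]
\end{lemma}

\begin{theorem}[Privacy]\label{thm:privacy}
\textsc{DP-Peaks} is $(\eps,0)$-DP.
\end{theorem}

\subsection{Error Bounds for Modes of Any Shape}

\begin{definition}[Rivals and sample complexity]
Given accuracies $r=(r_1,\dots,r_M)\in(0,\infty)^M$ and $0<h\le b$, let
\begin{gather*}
R_j(h)=\bigl\{x\in U_j:\ \|x-\mu_j\|>r_j,\ \ p(\mu_j)-p(x)\le h^{\beta-1}(h\wedge\|x-\mu_j\|)\bigr\},\\
\Ns(h)=\sum_{j=1}^M\cov\bigl(R_j(h),h\bigr),\qquad
\Np(h)=\sum_{j=1}^M\cov\bigl(R_j(h),h\vee r_j\bigr).
\end{gather*}
Let $n^*(r,\alpha)$ be the supremum in \eqref{eq:intro} over all $h\le b$ with $\Ns(h)\ge1$, or zero if there is no such $h$. The \emph{detection cost} is
\[
n_0(\alpha)=\Bigl(\frac1{b^{d+2\beta}}+\frac1{\eps b^{d+\beta}}\Bigr)\log\frac1{b\alpha}.
\]
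\end{definition}

\begin{theorem}[Recovery of all modes]\label{thm:main}
Suppose Assumptions~\ref{as:prom}--\ref{as:band} hold. Let $0<\alpha\le1/100$ and $r_1,\dots,r_M\ge1/n$. There is $C=C(\beta,d,L)$ such that, if
\[
n\ge C\{n_0(\alpha)+n^*(r,\alpha)\},
\]
then the following holds with probability at least $1-\alpha$. \textsc{DP-Peaks} returns exactly $M$ pairs $(W_j,\hat\mu_j)$, they can be numbered so that $W_j\subset U_j$, and
\[
\|\hat\mu_j-\mu_j\|\le9(2d+1)\sqrt d\;r_j\qquad\text{for all }j=1,\dots,M.
\]
\end{theorem}

The algorithm uses neither $r$ nor $\alpha$, so the theorem applies to it for every choice of them. Taking $r_i=\sqrt d$ for $i\ne j$ empties the other rival sets. Hence a flat mode does not slow down the estimation of a sharp one.

For example, suppose that the only mode is a smooth bump of radius $g$ and height of order $g^\beta$ on a plateau of fixed size, with $g/b$ small. For $g\le r\le c$ there are no rivals at scales below $cg$, and most of the plateau consists of rivals at scale $Cg$. So
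\[
n^*\asymp\frac{\log(1/(g\alpha))}{g^{d+2\beta}}+\frac{\log(1/(r\alpha))}{\eps g^{d+\beta}} .
\]

We next derive rates. For $\gamma\ge2$ and $a>0$, let $\mathcal P_\gamma$ be the set of densities that satisfy Assumptions~\ref{as:prom}--\ref{as:band} with fixed $(\beta,L,\tau,b)$, together with
\[
p(\mu_j)-p(x)\ge a\|x-\mu_j\|^\gamma\qquad\text{for all $j$ and all }x\in U_j .
\]
If exactly $M$ points are reported, let the loss $\mathcal L$ be $\max_j\|\hat\mu_j-\mu_j\|^2$ under the best numbering. Otherwise let $\mathcal L=d$. Define
\[
(\nu,\ell_n)=\begin{cases}\bigl(\frac{\beta-1}{\gamma-1},\,1\bigr)&\text{if }\gamma\le\beta,\\[1mm]
\bigl(\frac\beta\gamma,\,\log n\bigr)&\text{if }\gamma>\beta,\end{cases}
\qquad\quad
\Psi_\gamma(n,\eps)=\Bigl(\frac{\ell_n}n\Bigr)^{\frac{2\nu}{d+2\beta}}+(n\eps)^{-\frac{2\nu}{d+\beta}}.
\]

\begin{corollary}[Unknown flatness]\label{cor:growth}
\textsc{DP-Peaks} satisfies $\sup_{p\in\mathcal P_\gamma}\E_p\mathcal L\le C\,\Psi_\gamma(n,\eps)$ for all $\gamma\ge2$ and $a>0$, where $C$ may also depend on $(a,\gamma,b)$.
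\end{corollary}

\begin{remark}[Nondegenerate modes]\label{rem:BA}
Consider the model of \citet[Assumptions 2 and 4]{BA26}. We understand the requirement of exactly $M$ modes to mean that $p$ is continuous and has no other local maximizer of positive height. Some such convention is needed, because changing a density at a single point can delete a mode. By Remark~\ref{rem:scope} and the Hessian condition, $p\in\mathcal P_2$ for suitable constants. Corollary~\ref{cor:growth} gives
\[
\E_p\mathcal L\le C\bigl\{n^{-\frac{2(\beta-1)}{d+2\beta}}+(n\eps)^{-\frac{2(\beta-1)}{d+\beta}}\bigr\}
\]
under pure privacy, without knowledge of $M$, for all $\eps\in[1/n,1]$.
\end{remark}

The next bound tracks the dependence on the curvatures and on the number of modes.

\begin{corollary}[Many modes and weak curvature]\label{cor:many}
Let $\beta\ge2$, $\alpha\le1/100$ and $n\ge Cn_0(\alpha)$, and suppose Assumptions~\ref{as:prom}--\ref{as:band} hold with $M\ge1$. For a large constant $C'=C'(\beta,d,L)$, put
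\[
u=C'\Bigl\{\Bigl(\frac{\log(M/\alpha)}n\Bigr)^{\frac1{d+2\beta}}+\Bigl(\frac{\log(M/\alpha)}{n\eps}\Bigr)^{\frac1{d+\beta}}\Bigr\}.
\]
Suppose $p(\mu_j)-p(x)\ge a_j\|x-\mu_j\|^2$ on $U_j$, where $u^{\beta-2}\le a_j\le1$. Then, with probability at least $1-\alpha$, $\|\hat\mu_j-\mu_j\|\le Cu^{\beta-1}/a_j$ for all $j$.
\end{corollary}

\subsection{Local and Minimax Lower Bounds}

Fix a radial $C^\infty$ function $\chi:\R^d\to[0,1]$ that is nonincreasing in $\|u\|$, equals $1-\|u\|^2$ for $\|u\|\le3/4$, and vanishes for $\|u\|\ge1$. Define a bump and the corresponding perturbation of $p$ by
\begin{equation}\label{eq:bump}
f_{z,g}=a_0g^\beta\chi\Bigl(\frac{\cdot-z}g\Bigr),\qquad q_{z,g}=\frac{p+f_{z,g}}{1+\int f_{z,g}} .
\end{equation}
The constant $a_0=a_0(\beta,d)$ is chosen so that all $f_{z,g}$ are $(\beta,1)$-smooth everywhere. Then $q_{z,g}$ is $(\beta,L+1)$-smooth wherever $p$ is $(\beta,L)$-smooth. Say that $(\hat\mu_1,\dots,\hat\mu_M)$ is \emph{accurate for $q$} if each $\hat\mu_j$ lies within $r_j/4$ of some maximizer of $q$ on $U_j$.

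\begin{theorem}[Lower bound at every density]\label{thm:local}
Suppose Assumptions~\ref{as:prom}--\ref{as:band} hold and $p(\mu_j)\ge c_1>0$ for all $j$. Let the constants, including $c_0$, depend also on $c_1$. Let $\alpha\le1/100$, $\delta\le\alpha/n$ and
\[
n\le c\,n^*(r,\alpha).
\]
Then there are $g\le Cb$ and densities $q_i=q_{z_i,g}$, $1\le i\le N$, with the following properties.
\begin{itemize}
\item[(i)] The bumps have disjoint supports. For each $i$ there is a $j$ such that all maximizers of $q_i$ on $U_j$ are farther than $r_j/2$ from $\mu_j$.
\item[(ii)] If an $(\eps,\delta)$-DP estimator is accurate for $p$ with $\PP_p$-probability at least $1-\alpha$, then for some $i$ it is accurate for $q_i$ with $\PP_{q_i}$-probability at most $1/3$.
\end{itemize}
\end{theorem}

The estimator may know $p$ and all the $q_i$. As with any local minimax bound, it can do better at $p$ alone, but it then fails at a neighbor that differs from $p$ by one smooth bump. Over the growth classes we obtain an ordinary minimax statement.

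\begin{theorem}[Minimax lower bound]\label{thm:minimax}
Let $\gamma\ge2$ be an even integer or satisfy $\gamma\ge\beta$. Let $L$ be large enough and $a,\tau$ small enough in terms of $(\beta,\gamma,d)$, and let $b^\beta\le c_0\tau$. If $\delta\le1/(100n)$, every $(\eps,\delta)$-DP estimator satisfies
\[
\sup_{p\in\mathcal P_\gamma}\E_p\mathcal L\ge c\,\Psi_\gamma(n,\eps),
\]
where $c>0$ does not depend on $(n,\eps,\delta)$.
\end{theorem}

So \textsc{DP-Peaks} attains the minimax rate over all these classes simultaneously. Finally, for globally smooth densities and $b^\beta\asymp\tau$, the detection cost $n_0(\alpha)$ is also necessary in the worst case; see Remark~\ref{rem:detect}.

\section{Discussion}\label{sec:discussion}

Curvature and the number of modes affect private mode estimation through the rival sets, and those sets enter through two covering numbers. The gap between the two numbers explains why very flat modes put a logarithm in the sampling term only.

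Some questions remain. The algorithm needs $\beta$ and $L$; adaptation to smoothness has a price even without privacy \citep{Kle05}. The upper bound needs no floor on the modal heights beyond their prominence, but Theorem~\ref{thm:local} does, and we do not claim that the sampling term is sharp for heights tending to zero. The dimension is fixed throughout. The running time is polynomial but has not been optimized, and we have not tested the method numerically.

\appendix
\section{Proofs}\label{app}

We treat privacy, the upper bounds and the lower bounds in turn. Four auxiliary lemmas are stated in Section~\ref{app:ingredients} and proved in Section~\ref{app:aux}.

\subsection{Privacy results}

\begin{proof}[Proof of Lemma~\ref{lem:mem}]
(i) The weight of a cell is the largest weight of its children. Therefore, for $k<k_{\max}$,
\[
Z_{k+1}-Z_k=\sum_{J\in\Pi_k}\ \min_{J_0}\sum_{J'\ne J_0}v(J'),
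\]
where $J_0$ and $J'$ range over the children of $J$. This expression, like $Z_k$, is nondecreasing and positively homogeneous in $v$. Each therefore changes by a factor of at most $e^\eta$ when $v$ is replaced by $v'$. The probability of level $k$ is $(Z_{k+1}-Z_k)/(Z_kZ_{k+1})$, or $1/Z_k$ at the last level, so it changes by at most $e^{3\eta}$. Given the level, the probability of a cell changes by at most $e^{6\eta}$.

(ii) Let $S$ be the sum in the statement. Since $Z_k\le1+S$, we have $\PP(\hat k<k)=1-1/Z_k\le S$. Now condition on $\hat k=l\ge k$. Every cell of $\Pi_l$ outside $J^*$ has weight at most $S$, and $\sum_{J\in\Pi_l}v(J)^3\ge1$. The conditional probability of leaving $J^*$ is thus at most $\min\{1,S^2Z_l\}\le S\sqrt{Z_l}$. Because $\PP(\hat k\ge l)=1/Z_l$ and $Z_l$ is nondecreasing, $\PP(Z_{\hat k}\ge t)\le1/t$ for all $t\ge1$. Hence $\E\sqrt{Z_{\hat k}}\le1+\int_1^\infty t^{-2}\,dt=2$, and the total probability is at most $3S$.
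\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
The vector of sums in \eqref{eq:release} has $\ell_1$-sensitivity at most $2A'$, so $Y$ is $(\eps/2,0)$-DP. Fix $Y$, and with it the windows and $D$. Replacing one record changes $\hat\theta$ by at most $1$ in $\|\cdot\|_*$, and so changes every score by at most $1$.

The function $s_W$ depends only on the $\hat\theta_\lambda$ with $I_\lambda\cap W\ne\varnothing$, hence only on records within distance $Ab$ of $W$. The windows within $Ab$ of a given record all meet one ball $\Ball(z,2Ab)$ with $z\in G$, so there are at most $D$ of them. A replacement therefore affects at most $2D$ windows. By Lemma~\ref{lem:mem}(i), all calls to Algorithm~\ref{alg:mem} together have privacy loss at most $2D\cdot m\cdot9\eta=\eps/2$. Composition and post-processing finish the proof.
\end{proof}

\subsection{Upper bounds: ingredient statements}\label{app:ingredients}

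Assumptions~\ref{as:prom}--\ref{as:band} are in force. Write
\[
U_j'=\{x\in U_j:p(x)\ge p(\mu_j)-3\tau/4\}.
\]
For $h\le b$ we have $R_j(h)\subset U'_j$. For dyadic $g\in(\he,b]$, call $e\in\R^\Lambda$ \emph{$g$-small on $S$} if
\[
|e_\lambda|\le g^\beta(g/h_\lambda)^{d/4}\qquad\text{whenever }h_\lambda\ge g\text{ and }I_\lambda\cap S\ne\varnothing .
\]

\begin{lemma}[Concentration]\label{lem:conc}
For a fixed set $S\subset Q$,
\begin{align*}
\PP(\hat\theta-\theta\text{ is not $g$-small on }S)&\le C\cov(S,g)\exp(-cng^{d+2\beta}),\\
\PP(\tilde\theta-\hat\theta\text{ is not $g$-small on }S)&\le C\cov(S,g)\exp(-cn\eps g^{d+\beta}).
\end{align*}
\end{lemma}

\begin{lemma}[Comparison of two points]\label{lem:compare}
Let $x,y\in U_j$, and let $\vartheta-\theta$ be the sum of two vectors that are $g$-small on $\{x,y\}$. Then
\[
|F_\vartheta(x)-F_\vartheta(y)-p(x)+p(y)|\le Cg^{\beta-1}(g\wedge\|x-y\|).
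\]
\end{lemma}

\begin{lemma}[Windows]\label{lem:windows}
If $\sup_Q|\bar p-p|\le\tau/8$, there are exactly $M$ windows, and they can be numbered so that $G\cap\Cp_p(\mu_j,\tau/4)\subset W_j\subset U_j'$.
\end{lemma}

The last lemma takes the place of a separation condition. It is the reason the budget need not be divided among the $M$ modes.

\begin{lemma}[Bounded overlap]\label{lem:overlap}
There is $D_0=D_0(\beta,d)$ such that a ball of radius $t$ with $L(2t)^\beta\le\tau/10$ meets at most $D_0$ of the sets $U'_j$. In particular, $M\le\sum_j\cov(U_j',b)\le Cb^{-d}$.
\end{lemma}

\subsection{Upper bounds: recovery of all modes}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $T_j(h)=R_j(h)$ for dyadic $h<b$, and $T_j(b)=\{x\in U_j':\|x-\mu_j\|>r_j\}$. These sets increase with $h$. In this proof $\Ns$ and $\Np$ are computed from the $T_j$. This changes only their values at $b$, which are at most $Cb^{-d}$ by Lemma~\ref{lem:overlap}. Let $\mathcal H$ be the set of dyadic $h\le b$ for which some $T_j(h)$ is nonempty. The hypothesis on $n$ gives
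\begin{equation}\label{eq:K}
nh^{d+2\beta}\ge K\log\frac{\Ns(h)}\alpha,\qquad n\eps h^{d+\beta}\ge K\log\frac{\Np(h)}\alpha\qquad(h\in\mathcal H),
\end{equation}
where $K$ can be made as large as we wish. It also gives $\he<b$ and $n\ge\sqrt d$. By \eqref{eq:K}, $\mathcal H$ is finite, so $T_j(b)$ is the disjoint union of the shells $S_j(h)=T_j(h)\setminus T_j(h/2)$, $h\in\mathcal H$. For any fixed $c,C$ and sufficiently large $K$,
\begin{equation}\label{eq:sum}
\sum_{h\in\mathcal H}C\Ns(h)e^{-cnh^{d+2\beta}}\le\frac\alpha4,\qquad
\sum_{h\in\mathcal H}C\Np(h)e^{-cn\eps h^{d+\beta}}\le\frac\alpha4 .
\end{equation}
Indeed, half of each exponent reduces the covering number to at most $\alpha$. The exponents at least double from one scale to the next, so each sum is at most $C\alpha\sum_{i\ge0}\exp(-cK2^{i-1})$.

\smallskip\noindent\emph{Step 1: detection.}
Let $\mathcal E_1$ be the event that $\hat\theta-\theta$ and $\tilde\theta-\hat\theta$ are $b$-small on $Q$. By Lemma~\ref{lem:conc} and $n\ge Cn_0(\alpha)$, it fails with probability at most $\alpha/4$. The function $p_b$ is $(C/b)$-Lipschitz and $n^{-2}\le b^{\beta+1}$. So on $\mathcal E_1$,
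\[
\sup_Q|\bar p-p|\le Cb^\beta+\tau/16\le\tau/8 .
\]
Lemma~\ref{lem:windows} then gives the windows $W_j\subset U_j'$, and Lemma~\ref{lem:overlap} gives $D\le D_0$. Thus $\eta\ge c\eps$.

Fix a point $\mu_j'\in G$ nearest to $\mu_j$. Then $\|\mu_j'-\mu_j\|\le\sqrt d\,n^{-2}\le1/n$. By \eqref{eq:lip}, $p\ge p(\mu_j)-Cn^{-2}\ge p(\mu_j)-\tau/4$ on the segment between them. Hence $\mu_j'\in\Cp_p(\mu_j,\tau/4)$, and $\mu_j'\in W_j$ on $\mathcal E_1$.

\smallskip\noindent\emph{Step 2: points of a shell lose to the mode.}
We claim that there is a dyadic constant $\kappa\le1/2$ with the following property. If $h\in\mathcal H$, $x\in G\cap S_j(h)$, and $\vartheta-\theta$ is the sum of two vectors that are $\kappa h$-small on $\{x,\mu_j'\}$, then
\begin{equation}\label{eq:lose}
F_\vartheta(x)<F_\vartheta(\mu_j').
\end{equation}
Write $g=\kappa h$ and $\rho=\|x-\mu_j\|$. We choose $K$ after $\kappa$, so \eqref{eq:K} gives $g>\he\ge n^{-1/(d+\beta)}$. Together with $\rho>1/n$, this yields $n^{-2}\le g^{\beta-1}(g\wedge\rho)$. Also $\|x-\mu_j'\|\le2\rho$, because $x\in G$. If \eqref{eq:lose} fails, Lemma~\ref{lem:compare} gives
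\[
p(\mu_j)-p(x)\le Cn^{-2}+p(\mu_j')-p(x)\le C_1g^{\beta-1}(g\wedge\rho),
\]
with $C_1$ independent of $\kappa$. Choose $\kappa$ so that $C_1\kappa^{\beta-1}\le2^{1-\beta}$. Then $x\in R_j(h/2)=T_j(h/2)$, a contradiction.

\smallskip\noindent\emph{Step 3: scores.}
Let $\mathcal E_2$ be the event that $\hat\theta-\theta$ is $\kappa h$-small on $T_j(h)\cup\{\mu_j'\}$ for all $h\in\mathcal H$ and all $j$ with $T_j(h)\ne\varnothing$. Each of these sets is covered by $C\cov(T_j(h),h)$ balls of radius $\kappa h$. Lemma~\ref{lem:conc} and \eqref{eq:sum} give $\PP(\mathcal E_2^c)\le\alpha/4$.

Let $g=\kappa h$. If $\|\vartheta-\hat\theta\|_*\le ng^{d+\beta}/(2A)$, then $|\vartheta_\lambda-\hat\theta_\lambda|\le g^\beta(g/h_\lambda)^d$, so $\vartheta-\hat\theta$ is $g$-small on $Q$. On $\mathcal E_1\cap\mathcal E_2$, taking $y=\mu_j'$ in \eqref{eq:score} and using \eqref{eq:lose} shows that $s_{W_j}(x)\ge ng^{d+\beta}/(2A)$ on the shell. The weights in window $j$ therefore satisfy
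\begin{equation}\label{eq:weights}
v(x)\le\exp(-cn\eps h^{d+\beta})\qquad\text{for }x\in W_j\cap S_j(h).
\end{equation}

\smallskip\noindent\emph{Step 4: localization.}
Condition on the data and on $Y$, within $\mathcal E_1\cap\mathcal E_2$. Put $\bar r_j=r_j\vee\he$. We show that with probability at least $1-\alpha/4$,
\begin{equation}\label{eq:median}
\|y_{W_j}-\mu_j\|_\infty\le4m\bar r_j\qquad\text{for all }j.
\end{equation}
Let $\sigma=2^{-k}$, $k\in\Z$, satisfy $2m\bar r_j<\sigma\le4m\bar r_j$. If $\sigma\ge1$, there is nothing to prove for this $j$. Otherwise $k$ is one of the levels used by the algorithm. In each coordinate, the level-$k$ boundaries of system $i$ form the set $\sigma(\Z+2^ki/m)$. Since $m$ is odd, boundaries of different systems are at least $\sigma/m>2\bar r_j$ apart. So each coordinate of $\mu_j$ is within $\bar r_j$ of a boundary in at most one system. Hence at least $d+1$ systems have a cube of side $\sigma$ that contains $\Ball(\mu_j,\bar r_j)$. Call these systems good.

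In a good system, let $J^*\ni\mu_j'$ be the corresponding cell of $W_j$. All other cells lie in $T_j(b)$. The number of cells that meet $T_j(h)$ is at most
\[
2^d\cov(T_j(h),\bar r_j)\le C(h/\he)^d\cov(T_j(h),h\vee r_j)\le Cn\eps h^{d+\beta}\,\cov(T_j(h),h\vee r_j).
\]
The factor $n\eps h^{d+\beta}$ is absorbed by the exponential in \eqref{eq:weights}. By Lemma~\ref{lem:mem}(ii), this run leaves $J^*$ with probability at most
\[
C\sum_{h\in\mathcal H}\cov(T_j(h),h\vee r_j)\exp(-cn\eps h^{d+\beta}).
\]
The sum over all $j$ and all good systems is at most $\alpha/4$ by \eqref{eq:sum}. Outside this event, a majority of the $m$ outputs lie within $\sigma$ of $\mu_j$ in every coordinate, and so does their median. This proves \eqref{eq:median}.

\smallskip\noindent\emph{Step 5: refinement.}
If $r_j\ge\he$, then \eqref{eq:median} gives $\|\hat\mu_j-\mu_j\|_\infty\le9mr_j$, as required. For the other modes, let $\mathcal E_3$ be the event that $\tilde\theta-\hat\theta$ is $\kappa h$-small on $T_j(h)\cup\{\mu_j'\}$ for all $h\in\mathcal H$ and all $j$ with $r_j<\he$ and $T_j(h)\ne\varnothing$. For these pairs $h\vee r_j=h$, so Lemma~\ref{lem:conc} and the second sum in \eqref{eq:sum} give $\PP(\mathcal E_3^c)\le\alpha/4$.

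If $r_j<\he$, then \eqref{eq:median} shows that $\mu_j'$ belongs to the set on which $F_{\tilde\theta}$ is maximized. On $\mathcal E_2\cap\mathcal E_3$, inequality \eqref{eq:lose} with $\vartheta=\tilde\theta$ rules out every point of $T_j(b)$ as the maximizer. Hence $\|\hat\mu_j-\mu_j\|\le r_j$. The four failure probabilities add up to at most $\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:growth}]
Here constants may depend on $(a,\gamma,b)$, so $M\le C$ by Lemma~\ref{lem:overlap}. A rival at distance $\rho$ from $\mu_j$ satisfies $a\rho^\gamma\le\min\{h^\beta,h^{\beta-1}\rho\}$. Thus $R_j(h)\subset\Ball(\mu_j,C_2h^\nu)$ for some $C_2\ge1$. For $t\ge\log100$ take
\[
\alpha=e^{-t},\qquad
u_t=C'\Bigl\{\Bigl(\frac{t+\ell_n}n\Bigr)^{\frac1{d+2\beta}}+\Bigl(\frac t{n\eps}\Bigr)^{\frac1{d+\beta}}\Bigr\},\qquad r_j=C_2u_t^\nu,
\]
with $C'\ge1$. Since $\nu\le\beta$, we have $r_j\ge1/n$. There are no rivals at scales $h\le u_t$. For $u_t<h\le b$,
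\[
\Ns(h)\le C(1+h^{\nu-1})^d,\qquad \Np(h)\le C(h/u_t)^{\nu d}.
\]
As $h\ge1/n$, and $\nu\ge1$ when $\gamma\le\beta$, the first bound gives $\log\Ns(h)\le C\ell_n$. If $u_t\le b$, it follows that
\[
n_0(\alpha)+n^*(r,\alpha)\le C\Bigl\{\frac{t+\ell_n}{u_t^{d+2\beta}}+\frac t{\eps u_t^{d+\beta}}\Bigr\},
\]
with $C$ independent of $C'$. For large $C'$, Theorem~\ref{thm:main} gives $\PP(\mathcal L>Cu_t^{2\nu})\le e^{-t}$. If $u_t>b$, the same bound holds because $\mathcal L\le d$. Finally $u_t^{2\nu}\le Ct^{2\nu}\Psi_\gamma(n,\eps)$, and integrating the tail proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:many}]
Take $r_j=u^{\beta-1}/a_j\ge1/n$. Since $R_j(h)\subset\Ball(\mu_j,h^{\beta-1}/a_j)$, there are no rivals for $h\le u$. For $h>u$, this ball has radius at most $h(h/u)^{\beta-2}$, so $\Np(h)\le\Ns(h)\le CM(h/u)^{(\beta-2)d}$. Hence $n^*(r,\alpha)\le C\{u^{-d-2\beta}+\eps^{-1}u^{-d-\beta}\}\log(M/\alpha)$, and Theorem~\ref{thm:main} applies for large $C'$.
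\end{proof}

\subsection{Lower bounds}

\begin{lemma}[Testing against bumps]\label{lem:test}
Let $q_i=q_{z_i,g}$, $1\le i\le N$, where the bumps have disjoint supports in $[-1,2]^d$ on which $p\ge c_1/2$. Let $E_1,\dots,E_N$ be events in the output space of a mechanism, with $\PP_p(\bigcup_iE_i)\le\alpha\le1/100$. There is $c=c(\beta,d,c_1)$ such that $\min_i\PP_{q_i}(E_i)\le1/3$ whenever $g\le c$ and one of the following holds.
\begin{itemize}
\item[(a)] $ng^{d+2\beta}\le c\log(N/\alpha)$.
\item[(b)] The $E_i$ are disjoint, the mechanism is $(\eps,\alpha/n)$-DP, and $n\eps g^{d+\beta}\le c\log(N/\alpha)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $f_i$ for the bumps and $\omega=\int f_i\le Cg^{d+\beta}$.

(a) For $i\ne k$ we have $\int q_iq_k/p=(1+2\omega)/(1+\omega)^2\le1$. Also $\int q_i^2/p\le1+\int f_i^2/p\le1+Cg^{d+2\beta}$. Under $p$, the average of the $N$ sample likelihood ratios thus has mean one and variance at most $N^{-1}\exp(Cng^{d+2\beta})\le(N\alpha)^{-1/2}$. With $E=\bigcup_iE_i$, the Cauchy--Schwarz inequality gives
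\[
N^{-1}\sum_i\PP_{q_i}(E)\le\alpha+(\alpha/N)^{1/4}<1/3 .
\]

(b) Choose $i$ with $\PP_p(E_i)\le\alpha/N$. The total variation distance between $p$ and $q_i$ is at most $\omega$. By Markov's inequality, samples from them can be coupled so that they differ in more than $k=10n\omega$ records with probability at most $1/10$. Disjointness of the supports gives $10N\omega\le10\cdot3^da_0g^\beta\le1$, so $k\alpha/n\le\alpha/N$. Also $e^{k\eps}\le(N/\alpha)^{1/2}$ for small $c$. Group privacy yields
\[
\PP_{q_i}(E_i)\le\frac1{10}+e^{k\eps}\,\frac{2\alpha}N\le\frac1{10}+2\sqrt\alpha<\frac13 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Write the hypothesis as $n\le c_2n^*(r,\alpha)$, where $c_2$ is chosen last. There is $h\le b$ with $\Ns(h)\ge1$ such that
\begin{equation}\label{eq:cases}
nh^{d+2\beta}\le4c_2\log(\Ns(h)/\alpha)\qquad\text{or}\qquad n\eps h^{d+\beta}\le4c_2\log(\Np(h)/\alpha).
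\end{equation}
Let $g=\kappa'h$, where the constant $\kappa'\ge1$ satisfies $a_0(\kappa')^{\beta-1}>4$. For small $c_0$, the width $g$ is as small as Lemma~\ref{lem:test} requires, $a_0g^\beta<3\tau/4$, and Lemma~\ref{lem:overlap} applies with radius $4g$.

\smallskip\noindent\emph{A bump for each rival.}
Let $x\in R_j(h)$ and $\rho=\|x-\mu_j\|$. Take $f=f_{z,g}$ with $z=x+g(x-\mu_j)/(2\rho)$. Its support lies in $\Ball(x,3g/2)$, where $p\ge c_1-h^\beta-Cg\ge c_1/2$ by \eqref{eq:lip}. We have $\|x-z\|=g/2$, while $\|y-z\|\ge(g+\rho)/2$ for $y\in\Ball(\mu_j,\rho/2)$. For such $y$, the form of $\chi$ gives
\[
f(x)-f(y)\ge\tfrac14a_0g^{\beta-1}(g\wedge\rho)>h^{\beta-1}(h\wedge\rho)\ge p(\mu_j)-p(x).
\]
So $p(x)+f(x)>p(\mu_j)+f(y)$. It follows that every maximizer of $p+f$ on $U_j$ lies outside $\Ball(\mu_j,r_j/2)$ and inside the support of $f$.

We now choose rivals $x_1,\dots,x_N$ that are more than $4g$ apart and use their bumps. This gives (i). Let $E_i$ be the event that the estimator is accurate for $q_i$. By (i), $E_i$ excludes accuracy for $p$, so $\PP_p(\bigcup_iE_i)\le\alpha$.

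\smallskip\noindent\emph{The sampling term.}
Suppose the first inequality in \eqref{eq:cases} holds. Take a maximal subset of $\bigcup_jR_j(h)$ with pairwise distances greater than $4g$. The balls $\Ball(x_i,4g)$ cover this union, and each meets at most $D_0$ of the $R_j(h)$. So $\Ns(h)\le CN$. Since $N/\alpha\ge100$, we get $\log(\Ns(h)/\alpha)\le C\log(N/\alpha)$, and Lemma~\ref{lem:test}(a) applies for small $c_2$.

\smallskip\noindent\emph{The privacy term.}
Suppose the second inequality holds. By Lemma~\ref{lem:test}(b), it is enough to find $N\ge c\sqrt{\Np(h)}$ rivals whose events $E_i$ are disjoint.

First suppose that $\cov(R_j(h),h\vee r_j)\ge\sqrt{\Np(h)}$ for some $j$. Take a maximal subset of $R_j(h)$ with pairwise distances greater than $4g+r_j$. It has the required size. The maximizers on $U_j$ of two different $q_i$ are more than $r_j$ apart, so the events are disjoint.

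Otherwise at least $\sqrt{\Np(h)}$ of the sets $R_j(h)$ are nonempty. Pick a point $x_j$ in each. Join $j\ne j'$ by an edge if $\Ball(x_j,4g)$ meets $U'_{j'}$, or the same holds with $j$ and $j'$ exchanged. The average degree is at most $2D_0$, so by Tur\'an's theorem an independent set contains at least a fraction $1/(2D_0+1)$ of the vertices. Let $j\ne j'$ belong to this set. Then $\|x_j-x_{j'}\|>4g$. The bump of $x_j$ vanishes on $U_{j'}'$ and has height less than $3\tau/4$, so it leaves $\mu_{j'}$ as the only maximizer on $U_{j'}$. The bump of $x_{j'}$ moves all maximizers on $U_{j'}$ by more than $r_{j'}/2$. The two events are therefore disjoint.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Place the origin at the center of $Q$. Let $\zeta\ge0$ be a smooth compactly supported function equal to one on $Q$. Put $p(y)=c_*\zeta(y)(C_*-\|y\|^\gamma)$, where $C_*\ge1+\|y\|^\gamma$ on the support of $\zeta$ and $c_*$ normalizes. By the condition on $\gamma$, for large $L$ this density is bounded by $L-1$ and is $(\beta,L-1)$-smooth everywhere. For small $a$ and $\tau$ it belongs to $\mathcal P_\gamma$, with its only mode at $0$.

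Let $g$ be small, let $H=a_0g^\beta$, and define $R$ by $c_*R^\gamma=H/16$. We check that $q_{z,g}\in\mathcal P_\gamma$ whenever $\|z\|\le(g/4)\vee R$. On $\Ball(z,g/2)$, the function $p+f_{z,g}-c_*C_*$ equals the concave function
\[
\Gamma(y)=-c_*\|y\|^\gamma+H\bigl(1-\|y-z\|^2/g^2\bigr).
\]
Let $w$ maximize $\Gamma$ on $\R^d$. Since $\Gamma(w)\ge\Gamma(0)\vee\Gamma(z)\ge15H/16$, we have $\|w-z\|\le g/4$ and $c_*\|w\|^\gamma\le H/16$. For $\gamma\ge2$ the function $\|\cdot\|^\gamma$ is uniformly convex of order $\gamma$, so $\Gamma(w)-\Gamma(y)\ge c\|y-w\|^\gamma$. At points $y\in Q\setminus\Ball(z,g/2)$ the bump is at most $3H/4$, so $p+f_{z,g}$ lies below its value at $w$ by at least
\[
3H/16+c_*\|y\|^\gamma\ge c_*(\|w\|^\gamma+\|y\|^\gamma)\ge c\|y-w\|^\gamma .
\]
Thus the growth condition holds on all of $Q$, with $c=c(\gamma,d)$, and $w$ is a $\tau$-peak for small $\tau$. Along the segments from any $x\in Q$ to $0$ and from $0$ to $w$, the function $p+f_{z,g}$ stays above its value at $x$ minus $2H$. So $w$ is the only $\tau/4$-peak once $2H\le\tau/4$. Assumptions~\ref{as:smooth} and~\ref{as:band} follow from global smoothness.

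If $\gamma\le\beta$, take a single $z$ with $\|z\|=g/4$. The equation $\nabla\Gamma(w)=0$ gives $c_*\gamma\|w\|^{\gamma-1}=2a_0g^{\beta-2}\|z-w\|$. Hence $\|w\|\ge g/8$ or $\|w\|^{\gamma-1}\ge cg^{\beta-1}$. If $\gamma>\beta$, then $R\asymp g^\nu$ with $\nu<1$. Take $N\ge cg^{-(1-\nu)d}$ points $z$ with $R/2\le\|z\|\le R$ that are $3g$ apart. Their modes satisfy $\|w\|\ge R/4$. In both cases the mode $w_i$ of every alternative satisfies $\|w_i\|\ge c_3g^\nu$.

Let $E_i$ be the event that the output is a single point within $c_3g^\nu/2$ of $w_i$, and let $\alpha=1/100$. If $\PP_p(\bigcup_iE_i)>\alpha$, the risk at $p$ is at least $cg^{2\nu}$. Otherwise, whenever Lemma~\ref{lem:test} applies, the risk at some alternative is at least $cg^{2\nu}$. Part (a) applies with $g=c(\ell_n/n)^{1/(d+2\beta)}$. Part (b), used with a single alternative, applies with $g=c(n\eps)^{-1/(d+\beta)}$. The larger of the two bounds is at least $c\,\Psi_\gamma(n,\eps)$.
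\end{proof}

\begin{remark}[Necessity of the detection cost]\label{rem:detect}
Let $L$ be large, $\tau$ small and $b^\beta\asymp\tau$. Take a smooth $p$ that is a positive constant on $Q$, so that $M=0$. Place $N\asymp b^{-d}$ disjoint bumps \eqref{eq:bump} of height $3\tau$ in the interior of $Q$. Each $q_i$ satisfies Assumption~\ref{as:prom} with one mode, whose cap lies in the support of its bump. Let $E_i$ be the event that a single window is reported and that it lies in this support. By Lemma~\ref{lem:test}, an $(\eps,\alpha/n)$-DP procedure that reports no window under $p$ with probability at least $1-\alpha$, and has $\PP_{q_i}(E_i)>1/3$ for all $i$, needs $n\ge c\,n_0(\alpha)$.
\end{remark}

\subsection{Proofs of auxiliary lemmas}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Fix $\lambda$ with $h_\lambda\ge g$ and let $t=g^\beta(g/h_\lambda)^{d/4}\le1$. The variables $h_\lambda^{-d}\psi_\lambda(X_i)$ have absolute value and variance at most $Ch_\lambda^{-d}$. By Bernstein's inequality,
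\[
\PP(|\hat\theta_\lambda-\theta_\lambda|>t)\le2\exp(-cnh_\lambda^dt^2)=2\exp\{-cng^{d+2\beta}(h_\lambda/g)^{d/2}\}.
\]
Next, $\tilde\theta_\lambda-\hat\theta_\lambda=(nh_\lambda^d)^{-1}\sum_kc_{\lambda k}\xi_k$. Put $u=n\eps h_\lambda^dt=n\eps g^{d+\beta}(h_\lambda/g)^{3d/4}$. By (W3) and Bernstein's inequality for subexponential variables,
\[
\PP(|\tilde\theta_\lambda-\hat\theta_\lambda|>t)\le2\exp\bigl(-c\min\{u,u^2(\he/h_\lambda)^d\}\bigr)\le2\exp\{-cn\eps g^{d+\beta}(h_\lambda/g)^{d/2}\}.
\]
The last step uses $n\eps g^\beta\he^d\ge1$. At each width $2^ig$, at most $C\cov(S,g)$ cubes $I_\lambda$ meet $S$. A union bound finishes the proof, since $\sum_{i\ge0}\exp(-E2^{id/2})\le Ce^{-E}$ for $E\ge1$, and the claims are trivial when the exponent is below one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $\rho=\|x-y\|$. By (W1), the quantity to be bounded is $\sum_\lambda e_\lambda\{\psi_\lambda(x)-\psi_\lambda(y)\}$. The sum runs over fathers of width $b$ and mothers of all widths up to $b$, and $e_\lambda$ is the coefficient in $F_\vartheta$ (zero for $\lambda\notin\Lambda$) minus $\theta_\lambda$. Only cubes containing $x$ or $y$ contribute, and there are at most $C$ of these per width. Moreover $|\psi_\lambda(x)-\psi_\lambda(y)|\le C(1\wedge\rho/h_\lambda)$.

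For a contributing mother, (W2) shows that $\theta_\lambda$ lies in the clipping interval. So $|e_\lambda|\le2L'h_\lambda^\beta$, and clipping does not increase the error. Every contributing $\lambda$ with $h_\lambda\ge g$ belongs to $\Lambda$, because $g>\he$, and therefore satisfies $|e_\lambda|\le2g^\beta(g/h_\lambda)^{d/4}$. Summing over dyadic widths $h$ and using $\beta>1$, we obtain the bound
\[
C\sum_{h<g}h^\beta(1\wedge\rho/h)+C\sum_{h\ge g}g^\beta(g/h)^{d/4}(1\wedge\rho/g)\le Cg^{\beta-1}(g\wedge\rho).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:windows}]
Let $w$ be a $\tau/2$-peak of $\bar p$ with cap $V$, and let $x$ maximize $p$ on $V$. On $\Cp_p(x,\tau/4)$ we have
\[
\bar p\ge p(x)-3\tau/8\ge p(w)-3\tau/8\ge\bar p(w)-\tau/2 .
\]
This cap is connected and meets $V$, so it lies in $V$. Hence $x$ is a $\tau/4$-peak of $p$, say $x=\mu_j$. On $V$ we have $p\ge\bar p(w)-5\tau/8\ge\bar p(\mu_j)-5\tau/8\ge p(\mu_j)-3\tau/4$. Thus
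\[
\Cp_p(\mu_j,\tau/4)\subset V\subset U_j' .
\]
Distinct caps $V$ are disjoint, so each $j$ occurs at most once.

To see that each $j$ occurs, let $w$ maximize $\bar p$ on $U_j$. On $\Cp_{\bar p}(w,\tau/2)$ we again have $p\ge p(\mu_j)-3\tau/4$, so this cap lies in $U_j$. Hence $w$ is a $\tau/2$-peak of $\bar p$. Its index is $j$, because $U_1,\dots,U_M$ are disjoint. Each $V$ is a union of tiles, so the sets $G\cap V$ are nonempty and distinct.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
We use two facts. A subset of $\R^{d+1}$ defined by polynomial equations of degree at most $k$ has at most $k(2k-1)^d$ connected components \citep{Mil64}, and these components are path connected \citep[Chapter 2]{BCR98}.

We may assume that the ball contains a point $x_0$ of some $U_j'$. Replace it by $B=\Ball(x_0,2t)$. Smoothness at $x_0$ gives a polynomial $P$ of degree less than $\beta$ with $|p-P|\le\tau/10$ on $B$. For each $j$ with $U_j'\cap B\ne\varnothing$, let $y_j$ maximize $P$ on $U_j\cap B$. Then $P(y_j)\ge p(\mu_j)-17\tau/20$, and so
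\begin{equation}\label{eq:level}
p(y)>p(\mu_j)-\tau\qquad\text{for all }y\in B\text{ with }P(y)=P(y_j).
\end{equation}
In particular $y_j$ is an interior point of $U_j$, and hence a local maximizer of $P$ on $B$.

Regard $P$ as a function on the sphere $\{(y,s)\in\R^{d+1}:\|y-x_0\|^2+s^2=4t^2\}$, which projects onto $B$. A lift of $y_j$ is a critical point of this function. The critical set is defined by the equation of the sphere and the vanishing of the $2\times2$ minors of the matrix with rows $(\nabla P(y),0)$ and $(y-x_0,s)$. It therefore has at most $D_0=k(2k-1)^d$ components, where $k=\lceil\beta\rceil$. By Sard's theorem, $P$ is constant on each component.

Suppose lifts of $y_i$ and $y_j$ lie in the same component. Projection gives a path in $B$ from $y_j$ to $y_i$ on which \eqref{eq:level} holds. Until it reaches $\partial Q$ this path stays in $U_j$, and $U_j$ avoids $\partial Q$. So the whole path lies in $U_j$, and $i=j$. This proves the first claim. The second follows by covering $Q$ with $Cb^{-d}$ balls of radius $b$.
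\end{proof}

\end{document}
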